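\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sgn}{\mathrm{sign}}
\newcommand{\AM}{\mathrm{AM}}
\newcommand{\GM}{\mathrm{GM}}
\newcommand{\HM}{\mathrm{HM}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\Bias}{\mathsf{Bias}}
\newcommand{\tBias}{\widetilde{\mathsf{Bias}}}

\title{Short proofs for unbalanced $2\to1$ norms\\ and Curie--Weiss free-energy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main guarantee of Worah, Khot and Varadhan for the unbalanced $2\to1$ norm problem, with the same constants: their AM--GM--HM bound on the value returned by the SDP algorithm follows from one chain of two inequalities. We also prove a corrected form of their variational formula for the Curie--Weiss free-energy, with additive error at most $\log 2$, by completing a square.
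\end{abstract}

\section{Introduction}

Most points of the boolean cube have about as many coordinates of one sign as of the other. An algorithm for a constraint satisfaction problem must therefore be steered if it is to return a good solution in which one sign dominates. Semidefinite programming (SDP) with Gaussian rounding~\cite{gw,an} controls the objective value, and SDP hierarchies can enforce a cardinality constraint on boolean variables~\cite{rt}. Worah, Khot and Varadhan~\cite{wks} consider a real-valued version of the question: make $\|Ax\|_1$ large on the Euclidean ball while most coordinates of $Bx$ share a sign. They relate it to inhomogeneous Curie--Weiss models~\cite{cw} and use it to explore conformations of the protein Ubiquitin.

Their main theorem (Theorem~2 of~\cite{wks}, stated formally there as Theorem~4) bounds the rounded objective and the unbalance factor returned by an SDP algorithm. The proof introduces an auxiliary product functional, compares it in both directions with a mutual coherence in a three-step lemma, and then transfers the comparison to the functional that the algorithm optimizes. Their free-energy formula (Theorem~1 of~\cite{wks}) is derived through a Gaussian integral representation, asymptotics of $\log\cosh$ and Laplace's principle. We know of no other proof of either statement.

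This note makes two contributions. (1)~We prove the main theorem with no auxiliary functional, two-sided comparison or transfer step (Theorems~\ref{thm:informal} and~\ref{thm:main}). Two of the four means in the approximation factor cancel against the algorithm's objective, and the other two are the two factors of a Cauchy--Schwarz inequality. The equality case then shows that a fine enough finite sweep loses nothing, a point that the proof in~\cite{wks} takes for granted. (2)~We prove the free-energy formula, after a necessary correction, without any integrals (Theorem~\ref{thm:var}).

The ingredients are classical. Both inequalities in our chain already occur inside the proof of Lemma~6 of~\cite{wks}, in Steps~2 and~3; the simplification is that they suffice by themselves. The rounding identity is the Gaussian projection argument of Rietz~\cite{rietz}, as used by Alon and Naor~\cite{an}. For the free-energy we combine the standard largest-term estimate with the duality between $\ell_1$-maximization and binary quadratic maximization, found for example in~\cite[Proposition~1]{mkp}. Finer results on block spin models can be obtained by large deviations~\cite{klss}, which we do not need.

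Section~\ref{sec:theory} sets up the problems and states the results, and Section~\ref{sec:disc} discusses their scope. All proofs are in the supplement.

\section{Theoretical Framework}\label{sec:theory}

Sections~\ref{sec:unbal} and~\ref{sec:alg}, which concern the main theorem, can be read independently of Sections~\ref{sec:cw} and~\ref{sec:var}. Throughout, $\|\cdot\|$ is the Euclidean norm, $A_i$ and $B_i$ are matrix rows, and $\sgn(0)=1$.

\subsection{Curie--Weiss Hamiltonians and Free-energy}\label{sec:cw}

Let $A\in\RR^{m\times m}$ be positive definite with least eigenvalue $\lambda$, and let $h_1,h_2,\dots$ be independent uniformly random rows of $A$. Fix $\beta>0$ and an external field $b$. A configuration $x\in\{\pm1\}^n$ has Gibbs weight
\begin{equation}\label{eq:weight}
\exp\Big(\frac Jn H(x)+b\sum_j x_j\Big),\qquad
H(x)=\Big\|\sum_{j\in[n]}x_jh_j\Big\|^2,\qquad J=\Big(\frac{\beta m}{2}\Big)^2 .
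\end{equation}
Every coupling $J>0$ has this form, so the last equation only fixes the scale of $\beta$. Let $Z_n$ be the sum of the weights at $b=0$, and let $\Psi(m)$ be any limit point of $\frac1n\log Z_n$ as $n\to\infty$.

\subsection{Variational Characterization}\label{sec:var}

Put $F(z)=\beta\|Az\|_1-\|z\|^2$ and
\[
M=\max_{z\in\RR^m}F(z)=\max_{y,z:\ \|z\|^2\le y}\big(\beta\|Az\|_1-y\big).
\]

\begin{theorem}[Variational characterization]\label{thm:var}
The following hold for almost every sequence $(h_j)$.
\begin{enumerate}
\item[(a)] $M\le\Psi(m)\le M+\log2$, and $M\ge\beta^2\lambda^2m/4$. In particular, $\Psi(m)/M\to1$ as $m\to\infty$ if $\beta\lambda$ is bounded away from zero.
\item[(b)] Let $|b|\le1/10$. With Gibbs probability tending to $1$ as $n\to\infty$, there is a vector $z=z(x)$ with $F(z)\ge M-1$ and
\[
\Big|\frac1n\sum_{j\in[n]}x_j-\frac1m\sum_{k\in[m]}\sgn\langle A_k,z\rangle\Big|
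\le\frac{2}{\beta\lambda\sqrt m}+o(1).
\]
For fixed $A$ and all sufficiently large $\beta$, one can take $z$ to be an exact maximizer of $F$.
\end{enumerate}
\end{theorem}

\subsection{The Unbalanced $2\to1$ Norm Problem}\label{sec:unbal}

Now let $A,B\in\RR^{n\times n}$ be arbitrary. The unbalance $\delta(x)$ of $x\in\RR^n$ is the fraction of pairs $(i,j)\in[n]^2$ with $\sgn\langle B_i,x\rangle=\sgn\langle B_j,x\rangle$. The goal is a point of the Euclidean ball at which both $\|Ax\|_1$ and $\delta(x)$ are large.

Fix $\eps\in(0,1]$. A \emph{feasible solution} of the relaxation in~\cite{wks} consists of vectors $u_i,v_j\in\RR^{2n}$, for $i,j\in[n]$, such that\footnote{We order the indices so that the sum relaxes $\|Ax\|_1$. Replacing $A$ by $A^T$ gives the order used in~\cite{wks}.}
\begin{equation}\label{eq:feas}
\|u_i\|=1,\qquad \sum_j\|v_j\|^2\le n,\qquad
\sum_{i,j}A_{ij}\langle u_i,v_j\rangle\ge\eps\cdot\OPT .
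\end{equation}
Here $\OPT$ is the maximum of the last sum under the first two constraints. Let $V$ be the Gram matrix of the $v_j$, write $\langle p,q\rangle_V=p^TVq$, and set
\[
r_i=\|B_i\|_V,\qquad c_{ij}=\frac{\langle B_i,B_j\rangle_V}{r_ir_j},\qquad
D_{ij}=\|B_i+B_j\|_V^2=r_i^2+r_j^2+2r_ir_jc_{ij}.
\]
The symbols $\AM$, $\GM$ and $\HM$ denote arithmetic, geometric and harmonic means over all $(i,j)\in[n]^2$. The relaxed unbalance is the \emph{coherence}
\[
C(V)=\AM\Big(\frac{1+c_{ij}}2\Big),
\]
and $\Bias$ is its maximum over feasible solutions.

\subsection{SDP Algorithm and Approximation Guarantees}\label{sec:alg}

Since $C$ is not concave, the algorithm of~\cite{wks} works with
\[
G(V)=\frac{\GM(D_{ij})}{\xi(V)},\qquad\text{where}\quad \xi(V)=4\,\AM(r_i^2).
\]
The convex program $\mathrm{SDP}(\eps,\xi)$ maximizes $\log(\GM(D_{ij})/\xi)$ over feasible solutions with $\xi(V)\le\xi$.

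\paragraph{Algorithm 1 (Worah, Khot and Varadhan).} The input is $A,B,\eps$ and a small parameter $h>0$.
\begin{enumerate}
\item Solve $\mathrm{SDP}(\eps,\xi)$ for $\xi=h,\,h+\frac hn,\,h+\frac{2h}n,\dots,\xi_{\max}$, skipping infeasible programs. Here $\xi_{\max}=\max(n,4)\cdot n^2\max_{i,j}B_{ij}^2$.\footnote{For $n\ge4$ this is the endpoint used in~\cite{wks}. We enlarge it for $n\le3$ so that it always bounds $\xi(V)$.}
\item Keep the solution $(\tilde u_i,\tilde v_j)$ of largest value. Let $\widetilde V$ be the Gram matrix of the $\tilde v_j$.
\item Draw a standard Gaussian vector $g$. Return $x_j=\langle\tilde v_j,g\rangle$, $y_i=\sgn\langle\tilde u_i,g\rangle$ and the \emph{unbalance factor} $\tBias=G(\widetilde V)$.
\end{enumerate}
The identification $\tBias=G(\widetilde V)$ is the one made in the proof in~\cite{wks}; see Section~\ref{sec:disc}.

\begin{theorem}[Main guarantee, informal]\label{thm:informal}
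Algorithm~1 has expected rounded objective at least $\sqrt{2/\pi}\,\eps\cdot\OPT$. Its unbalance factor is at least $\Bias$ times a GM/AM ratio and an HM/AM ratio evaluated at the optimal solution.
\end{theorem}

\noindent Theorem~\ref{thm:main} in the supplement is the precise statement.

\section{Discussion}\label{sec:disc}

\paragraph{Meaning of the unbalance factor.}
The pseudocode in~\cite{wks} gives no formula for $\tBias$. The theorem there describes it parenthetically as measured by the coherence, but the proof bounds $G(\widetilde V)$, and this is the theorem we prove. The two functionals should not be confused, since $G$ can exceed $C$. For example, take $n=100$, $V=I$, $B_1=-e_1/200$ and all other rows equal to $e_1$. Then $C=0.9802$ and $G\approx0.9815$.

For the coherence of the output, the argument of~\cite{wks} yields $C(\widetilde V)\ge\tBias/2$, which says nothing beyond the universal bound $C\ge\frac12$. Proposition~\ref{prop:coh} gives $C(\widetilde V)\ge1+\log_2\tBias$. This carries over to the rounded point: a random hyperplane leaves two vectors at angle $\theta$ on the same side with probability $1-\theta/\pi\ge0.878\,(1+\cos\theta)/2$~\cite{gw}, so $\EE\,\delta(x)\ge0.878\,C(\widetilde V)$.

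\paragraph{Normalization of the free-energy.}
Theorem~1 of~\cite{wks} cannot hold with the weight $\exp(-H/n)$ printed there. That weight gives $\Psi(m)\le\log2$, whereas $M\ge\beta^2\lambda^2m/4$. Equation~\eqref{eq:weight} uses the positive sign from their proof, together with the scale of $\beta$ that makes the formula correct. Their magnetization identity likewise becomes the approximate statement in Theorem~\ref{thm:var}(b).

\paragraph{Limitations and future directions.}
As in~\cite{wks}, the approximation factor and the admissible size of $h$ depend on the unknown optimal solution. Neither that paper nor this one proves the bound~\eqref{eq:main} with $C(\widetilde V)$ in place of $G(\widetilde V)$, and we leave open whether that variant holds.

\appendix
\section{Supplementary Information}

\subsection{Theorem and Lemma Statements for Algorithm 1}

Suppose that $V$ has $D_{ij}>0$ for all $i,j$. Then every $r_i$ is positive, because $D_{ii}=4r_i^2$. The approximation factor of~\cite{wks} is
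\[
\rho(V)=\left(\frac{\AM(D_{ij}^2)}{\GM(D_{ij}^2)}\cdot
\frac{\AM(r_i^2r_j^2)}{\HM(r_i^2r_j^2)}\right)^{1/2}.
\]

\begin{theorem}[Main guarantee; Theorem 4 of~\cite{wks}]\label{thm:main}
Let $\eps\in(0,1]$. Suppose that $\Bias$ is attained by a feasible solution whose Gram matrix $V^*$ is positive definite, and that $\|B_i+B_j\|_{V^*}>0$ for all $i,j$. For every sufficiently small $h$, the output of Algorithm~1 satisfies
\begin{equation}\label{eq:obj}
\EE\|Ax\|_1\ \ge\ \EE\,y^TAx\ \ge\ \sqrt{2/\pi}\;\eps\cdot\OPT
\end{equation}
and
\begin{equation}\label{eq:main}
\tBias\ \ge\ \Bias/\rho(V^*).
\end{equation}
If we assume only $h\le\xi(V^*)$, then~\eqref{eq:obj} still holds and~\eqref{eq:main} holds up to a factor $1+\frac1n$.
\end{theorem}

\paragraph{Proof structure.}
We use one lemma. If the sweep over $\xi$ is treated as exact, as it is in the proof in~\cite{wks}, then $G(\widetilde V)\ge G(V^*)$ and~\eqref{eq:main} is just this lemma at $V^*$. The equality case is needed only for the finite sweep.

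\begin{lemma}\label{lem:core}
If $V$ is positive definite and all $D_{ij}>0$, then $C(V)\le\rho(V)\,G(V)$. The inequality is strict unless all rows of $B$ are equal.
\end{lemma}

\noindent The next statement is a complement and is not used for Theorem~\ref{thm:main}.

\begin{proposition}\label{prop:coh}
If $V$ is positive semidefinite and all $D_{ij}>0$, then $\frac12\le C(V)\le1$ and $G(V)\le2^{C(V)-1}$. Hence $C(\widetilde V)\ge1+\log_2\tBias$ and $\tBias\le1\le2\cdot\Bias$.
\end{proposition}

\subsection{Detailed Proofs}

\subsubsection*{Proof of Theorem~\ref{thm:var} (variational characterization)}
\begin{proof}
For $s\in[-1,1]^m$ let $z_s=\frac\beta2A^Ts$ and $Q(s)=\|z_s\|^2$. Completing the square gives, for every $z$,
\begin{equation}\label{eq:square}
F(z)\ \ge\ \beta\langle s,Az\rangle-\|z\|^2\ =\ Q(s)-\|z-z_s\|^2,
\qquad\text{with equality if } s=\sgn(Az).
\end{equation}
Taking $z=z_s$ shows that $Q\le M$ on $[-1,1]^m$. The equality case, at a maximizer of $F$, shows that $Q=M$ at some vertex.

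Let $s_k(x)$ be the average of the spins $x_j$ with $h_j=A_k$. Almost surely each row is drawn with frequency $\frac1m+o(1)$. Therefore, uniformly in $x$,
\[
\frac{J}{n^2}H(x)=Q(s(x))+o(1),\qquad
\frac1n\sum_jx_j=\frac1m\sum_ks_k(x)+o(1).
\]

(a) For large $n$, every vertex of the cube equals $s(x)$ for some $x$. The largest of the $2^n$ terms of $Z_n$ is thus $e^{n(M+o(1))}$, which gives $M\le\Psi(m)\le M+\log2$. Averaging $Q$ over the vertices gives $M\ge\frac{\beta^2}4\sum_k\|A_k\|^2\ge\beta^2\lambda^2m/4$.

(b) Comparison with the largest weight shows that the event $Q(s(x))<M-1$ has Gibbs probability at most $(2e^{-1+2|b|+o(1)})^n$, which tends to $0$. Outside this event put $s=s(x)$, $z=z_s$ and $\sigma=\sgn(Az)$. By~\eqref{eq:square},
\[
M-1\ \le\ Q(s)\ \le\ F(z)\ =\ Q(\sigma)-\|z_s-z_\sigma\|^2\ \le\ M-\frac{\beta^2\lambda^2}{4}\|s-\sigma\|^2 .
\]
So $F(z)\ge M-1$ and $\|s-\sigma\|\le2/(\beta\lambda)$. The coordinate averages of $s$ and $\sigma$ then differ by at most $2/(\beta\lambda\sqrt m)$, as claimed.

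Finally, $Q$ is proportional to $\beta^2$ and there are finitely many vertices. For fixed $A$ and large $\beta$, the inequality $Q(\sigma)\ge M-1$ therefore forces $Q(\sigma)=M$. The last display, applied with $\sigma$ in the role of $s$, then gives $F(z_\sigma)=M$ and $\sgn(Az_\sigma)=\sigma$. So we may replace $z$ by the maximizer $z_\sigma$.
\end{proof}

\subsubsection*{Proof of Theorem~\ref{thm:main} (main guarantee)}
\begin{proof}
\emph{Unbalance.} Let $\xi^*=\xi(V^*)$ and $h\le\xi^*$. Since $\operatorname{tr}V^*\le n$, we have $\xi^*\le4n\max_i\|B_i\|^2\le\xi_{\max}$. The sweep therefore visits some $\xi\in[\xi^*,\xi^*+h/n]$, and $V^*$ is feasible for that program. The solution kept has at least as large a value, and lowering its own parameter $\xi$ to $\xi(\widetilde V)$ can only increase that value. Hence
\[
\tBias=G(\widetilde V)\ \ge\ \frac{\xi^*}{\xi^*+h/n}\,G(V^*).
\]
By Lemma~\ref{lem:core}, $G(V^*)\ge\Bias/\rho(V^*)$, which gives~\eqref{eq:main} up to a factor $1+\frac1n$. If the lemma's inequality is strict, then~\eqref{eq:main} itself holds for all small $h$. Otherwise all rows of $B$ are equal, so $G(\widetilde V)=1=G(V^*)$ and~\eqref{eq:main} holds again.

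\emph{Objective.} For a unit vector $u$, the component of $g$ orthogonal to $u$ is centered and independent of $\langle u,g\rangle$. Thus $\EE[g\,\sgn\langle u,g\rangle]=u\,\EE|\langle u,g\rangle|=\sqrt{2/\pi}\,u$. By~\eqref{eq:feas},
\[
\EE\,y^TAx=\sqrt{2/\pi}\,\sum_{i,j}A_{ij}\langle\tilde u_i,\tilde v_j\rangle\ \ge\ \sqrt{2/\pi}\;\eps\cdot\OPT .
\]
Also $\|Ax\|_1\ge y^TAx$, because $y\in\{\pm1\}^n$.
\end{proof}

\subsubsection*{Proof of Lemma~\ref{lem:core} (core inequality)}
\begin{proof}
By $2\le t+1/t$ for $t>0$, followed by Cauchy--Schwarz,
\[
4\,C(V)\ \le\ \AM\Big(\frac{r_i}{r_j}+\frac{r_j}{r_i}+2c_{ij}\Big)
\ =\ \AM\Big(\frac{D_{ij}}{r_ir_j}\Big)
\ \le\ \left(\frac{\AM(D_{ij}^2)}{\HM(r_i^2r_j^2)}\right)^{1/2}
=\ 4\,\rho(V)\,G(V).
\]
The last equality holds because $\GM(D_{ij}^2)^{1/2}=\GM(D_{ij})$ and $\AM(r_i^2r_j^2)^{1/2}=\AM(r_i^2)$.

If both inequalities are tight, the first makes all $r_i$ equal to some $r$, and the second then makes all $D_{ij}$ equal to $D_{11}=4r^2$. Hence $\|B_i-B_j\|_V^2=4r^2-D_{ij}=0$, and $B_i=B_j$ because $V$ is positive definite.
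\end{proof}

\subsubsection*{Proof of Proposition~\ref{prop:coh} (coherence of the output)}
\begin{proof}
We have $\AM(c_{ij})=\|\frac1n\sum_iB_i/r_i\|_V^2\in[0,1]$, so $\frac12\le C(V)\le1$. Put $p_{ij}=(1+c_{ij})/2\in[0,1]$ and $t_{ij}=2r_ir_j/(r_i^2+r_j^2)\in(0,1]$. Then
\[
\frac{D_{ij}}{2r_i^2+2r_j^2}=\frac{1+t_{ij}c_{ij}}2\ \le\ \max\big(p_{ij},\tfrac12\big)\ \le\ 2^{\,p_{ij}-1},
\]
where the last step uses $p\le e^{p-1}\le2^{p-1}$ and $\frac12\le2^{p-1}$ on $[0,1]$. Take geometric means. Since $\GM(2r_i^2+2r_j^2)\le\AM(2r_i^2+2r_j^2)=\xi(V)$, we obtain $G(V)\le2^{C(V)-1}$.
\end{proof}

\end{document}
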